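\documentclass{article}
\usepackage[a4paper, total={6.5in, 10in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of controllability for opinion dynamics\\ under fast edge removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Nugent, Gomes and Wolfram on opinion dynamics in which a control can hold, strengthen or weaken each edge of a social network. The theorem says that the population can be brought to consensus at a target opinion, provided that the target lies strictly between the extreme initial opinions, neighbouring initial opinions are within interaction range, and edges can be weakened faster than an explicit rate.

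The proof shrinks the range of opinions around the target and then repeats this step, so the location of a consensus never has to be compared between different controls. It covers every Lipschitz interaction function with values in $[0,1]$ that is positive at zero, and the rate it requires is no larger than the original one.
\end{abstract}

\textbf{An edge whose weight decays exponentially never disappears, and the weak connections left behind disturb any attempt to land a population exactly on a target. We show that continuous dependence on initial data deals with all of these connections at once. What remains is a problem on an empty network, where one cluster of individuals can be moved while everyone else stands still.}

\section{Introduction}

In the classical models of DeGroot \cite{degroot} and Hegselmann and Krause \cite{hk}, individuals move towards an average of the opinions they listen to. Later models weight this average by a general function of the distance between opinions \cite{mt}, and by a social network with dynamics of its own \cite{ngw23}. A controller may then try to influence the outcome by changing who listens to whom. The review \cite{review} compares this with other forms of opinion manipulation.

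Weber, Theisen and Motsch \cite{wtm} observed that, for linear dynamics on a freely chosen fixed network, any point in the convex hull of the initial opinions can be made the consensus value. Pouradier Duteil and Piccoli \cite{pp} instead controlled a mass attached to each individual. They showed that sufficiently strong controls bring the weighted mean opinion arbitrarily close to any interior point of the hull. They also noted that rapidly decaying masses confine each opinion near its starting point.

Nugent, Gomes and Wolfram \cite{ngw24} considered the harder setting in which interactions may have finite range, the initial network is given, and its edges change at finite speed. Their main result \cite[Theorem 3.1]{ngw24} gives exact consensus at an interior target, for a smoothed bounded confidence function, when the initial opinions form a chain of interacting neighbours and edges can be removed sufficiently quickly. Their proof gathers the population around two central individuals, with a separate case if someone starts at the target. It then contracts the opinions until the dynamics are linear, and applies the intermediate value theorem to a switching time. This last step needs the limit as $t\to\infty$ to depend continuously on the switching time, which is the subject of a separate perturbation argument \cite[Lemma A.2]{ngw24}. We know of no other proof.

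Our aim is to prove the same theorem without the case distinction, the linear regime or the perturbation argument. We view the speed condition as defining an \emph{open set of states}, each of which has the target inside its opinion range. From any such state we can return to the set with an opinion range as small as we like, and doing so repeatedly gives the result. Since the set is open, approximate control is enough at each stage, and this allows us to work on an empty network.

Three ingredients come from \cite{ngw24}: the bound on how far an individual drifts while their edges decay (Lemma 3.1 there), the idea of gathering individuals along the chain (Proposition 3.2), and the observation that it suffices to keep the target inside a vanishing opinion range (Proposition 2.1). The transitivity of approximate reachability is standard in control theory, see for example \cite{ck}. Our contribution is the way these are combined, and we prove each of them in the form needed.

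Section \ref{sec:model} sets out the model and its elementary properties. Section \ref{sec:approx} contains three short lemmas, from which the theorem is deduced in Section \ref{sec:control}, and Section \ref{sec:conclusion} lists some remaining questions. Appendix \ref{app:finite}, which is not needed for the theorem, shows that finitely many switches of the control suffice.

\section{Model Formulation}\label{sec:model}

We use the model and notation of \cite{ngw24}. Individuals $i\in\Lambda=\{1,\dots,N\}$ hold opinions $x_i\in[-1,1]$ and are joined by directed edges of weight $w_{ij}\in[0,1]$, with $w_{ii}=1$. These evolve according to
\begin{subequations}\label{eq:system}
\begin{align}
\frac{dx_i}{dt}&=\frac1{k_i}\sum_{j=1}^N w_{ij}\,\phi(|x_j-x_i|)\,(x_j-x_i), && i\in\Lambda, \label{eq:x}\\
\frac{dw_{ij}}{dt}&=s(u_{ij})\,\big(\ell(u_{ij})-w_{ij}\big), && i\neq j, \label{eq:w}
\end{align}
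\end{subequations}
where $k_i=\sum_j w_{ij}\ge1$ is the in-degree and $u$ is the control. A pair $p=(x,w)$ is a \emph{state}, and $X$ denotes the set of all states with its usual topology. The \emph{empty network}, in which $w_{ij}=0$ for $i\ne j$, is the identity matrix $I$. We write $x_m=\min_i x_i$, $x^M=\max_i x_i$ and $D=x^M-x_m$. The population reaches \emph{consensus at $x^*$} if $x_i(t)\to x^*$ for every $i$.

\begin{assumption}\label{as:phi}
The interaction function $\phi:[0,2]\to[0,1]$ is Lipschitz and $\phi(0)>0$.
\end{assumption}

Let $r^*$ be the smallest root of $\phi$, or $r^*=2$ if there is none. Thus $\phi>0$ on $[0,r^*)$. If in addition $\phi=1$ on $[0,R]$ for some $R>0$, then $\phi$ is called a \emph{smoothed bounded confidence function with radius $R$}.

\begin{assumption}\label{as:u}
The functions $s:\R\to[0,\infty)$ and $\ell:\R\to[0,1]$ satisfy $s(0)=0$, and there are values $u^+,u^-$ with
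\[
s^+:=s(u^+)>0,\qquad \ell^+:=\ell(u^+)>0,\qquad \cS:=s(u^-)>0,\qquad \ell(u^-)=0 .
\]
\end{assumption}

So $0$ holds a weight fixed, $u^+$ drives it towards $\ell^+$, and $u^-$ makes it decay at rate $\cS$. Throughout, a \emph{control} is a piecewise constant function with values in $\{0,u^+,u^-\}^{N\times N}$ that switches finitely often on each bounded time interval. In particular it belongs to $L^\infty$.

\begin{definition}
A profile $x\in[-1,1]^N$, not necessarily ordered, is an $r^*$-chain if $|x_{i+1}-x_i|<r^*$ for $1\le i<N$.
\end{definition}

\begin{assumption}\label{as:init}
The initial opinions $x_1(0)\le\dots\le x_N(0)$ form an $r^*$-chain, and $x_1(0)<x^*<x_N(0)$.
\end{assumption}

Assumptions \ref{as:phi} and \ref{as:u} are in force from now on. We first record some standard facts, compare \cite{ngw23}.

\begin{proposition}\label{prop:basic}
For each control and each initial state, \eqref{eq:system} has a unique solution in $X$ for all $t\ge0$. Moreover,
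\begin{enumerate}[label=\alph*)]
\item the interval $[x_m(t),x^M(t)]$ is non-increasing in $t$;
\item $D(t)\ge D(0)e^{-2t}$;
\item for a fixed control and a fixed time $T$, the state at time $T$ is a continuous function of the initial state.
\end{enumerate}
\end{proposition}
\begin{proof}
Each weight solves a linear equation that moves it towards a point of $[0,1]$, so it stays in $[0,1]$. If we extend $\phi$ by a constant beyond $2$, then \eqref{eq:x} is locally Lipschitz in $x$ and has a unique local solution. At almost every time, $\dot x^M$ equals the velocity of an individual holding the largest opinion, which is non-positive. Likewise $\dot x_m\ge0$. This gives a) and global existence in $X$. Part b) follows from $|\dot x_i|\le D$. Part c) is Gr\"onwall's inequality, as the right-hand side of \eqref{eq:system} is Lipschitz on $X$ for each control value.
\end{proof}

\section{Model Analysis}\label{sec:analysis}

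We first describe some states that the system can approach, and then use them to reach the target exactly.

\subsection{Approximate reachability}\label{sec:approx}

\begin{definition}
For states $p,q\in X$ we write $p\rightsquigarrow q$ if, for every neighbourhood $U$ of $q$, some control steers $p$ into $U$ at some finite time $T\ge0$.
\end{definition}

The first lemma allows us to continue a construction from a state that has only been approached.

\begin{lemma}\label{lem:trans}
If $p\rightsquigarrow p'$ and $p'\rightsquigarrow p''$, then $p\rightsquigarrow p''$.
\end{lemma}
\begin{proof}
Let $U$ be an open neighbourhood of $p''$, and take a control that steers $p'$ into $U$. By Proposition \ref{prop:basic}c), the same control steers a whole neighbourhood $V$ of $p'$ into $U$. Steer $p$ into $V$ and then apply this control.
\end{proof}

Next we measure the cost of emptying the network. For a state $p=(x,w)$ with diameter $D$ and in-degrees $k_i$, set
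\[
\rho_i=\rho_i(p)=\frac{D\,(k_i-1)}{\cS}.
\]

\begin{lemma}\label{lem:drift}
Starting from $p=(x,w)$, suppose that $u_{ij}\equiv u^-$ for some individual $i$ and all $j\ne i$. Then $x_i(t)$ converges to a limit $y_i$ with $|y_i-x_i(0)|\le\rho_i(p)$. If this is done for every $i$, the state converges to $(y,I)$, and so $p\rightsquigarrow(y,I)$.
\end{lemma}
\begin{proof}
For $j\ne i$ we have $w_{ij}(t)=w_{ij}(0)e^{-\cS t}\to0$. Hence $|\dot x_i(t)|\le D(0)\,(k_i(0)-1)\,e^{-\cS t}$, and the integral of this bound over $[0,\infty)$ is $\rho_i(p)$.
\end{proof}

On an empty network, a chain can be squeezed into any subinterval of its range. The edges used for this can be arbitrarily weak, so there is no need to remove them afterwards.

\begin{lemma}\label{lem:squeeze}
Let $y$ be an $r^*$-chain and let $\min_i y_i\le a\le b\le\max_i y_i$. Define $\hat y_i=\min\{\max\{y_i,a\},b\}$. Then $\hat y$ is an $r^*$-chain and $(y,I)\rightsquigarrow(\hat y,I)$.
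\end{lemma}
\begin{proof}
Write $y\vee c$ for the profile with entries $\max\{y_i,c\}$. Truncation does not increase distances, so $y\vee c$ and $\hat y$ are $r^*$-chains. It is enough to prove $(y,I)\rightsquigarrow(y\vee a,I)$. Indeed, the mirror image of this statement gives $(y\vee a,I)\rightsquigarrow(\hat y,I)$, and Lemma \ref{lem:trans} joins the two.

We may assume $a>\min_i y_i$. Let $v<v'$ be the two smallest distinct values in $y$, let $L=\{i:y_i=v\}$, and fix $j$ with $y_j=v'$. Some pair of consecutive indices has exactly one member in $L$, so $v'-v<r^*$.

Given $\tau>0$, set $u_{ij}=u^+$ for $i\in L$ and $t<\tau$, and let the control be $0$ otherwise. The only edges created have weight
\[
\omega(t)=\ell^+\big(1-e^{-s^+\min\{t,\tau\}}\big)\le s^+\tau .
\]
Individuals outside $L$ do not move, and those in $L$ share an opinion $z(t)$ that solves
\[
\dot z=\frac{\omega}{1+\omega}\,\phi(|v'-z|)\,(v'-z),\qquad z(0)=v .
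\]
Now $\omega$ is a positive constant for $t\ge\tau$, and $\phi$ has a positive minimum on $[0,v'-v]$. Therefore $z$ increases continuously from $v$ with limit $v'$, and comes within $\tau$ of any given $c\in[v,v']$. At such a time, every coordinate of the state is within $\max\{1,s^+\}\,\tau$ of that of $(y\vee c,I)$. As $\tau$ is arbitrary,
\[
(y,I)\rightsquigarrow(y\vee c,I)\qquad\text{for all }c\in[v,v'].
\]
If $a\le v'$, take $c=a$. Otherwise take $c=v'$ and repeat the argument for $y\vee v'$, which has one distinct value fewer. Lemma \ref{lem:trans} joins these finitely many moves.
\end{proof}

\subsection{Controllability}\label{sec:control}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:phi}, \ref{as:u} and \ref{as:init} hold, and let $w(0)$ be any initial network. Define
\[
d_1=\max_{1\le i<N}\frac{k_i(0)+k_{i+1}(0)-2}{r^*-|x_i(0)-x_{i+1}(0)|},\qquad
d_2'=\max_{i\in\{1,N\}}\frac{k_i(0)-1}{|x_i(0)-x^*|}.
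\]
If
\begin{equation}\label{eq:speed}
\cS>D(0)\max\{d_1,d_2'\},
\end{equation}
then there is a control for which the solution of \eqref{eq:system} reaches consensus at $x^*$.
\end{theorem}
\begin{proof}
In Step 1 we rewrite \eqref{eq:speed} as membership of an open set of states. In Step 2 we return to this set with a small diameter, and in Step 3 we iterate.

\textbf{Step 1:} Call a state $(x,w)$ \emph{safe} if
\begin{equation}\label{eq:safe}
x_1+\rho_1<x^*<x_N-\rho_N
\qquad\text{and}\qquad
|x_{i+1}-x_i|+\rho_i+\rho_{i+1}<r^*\quad(1\le i<N).
\end{equation}
These are strict inequalities between continuous functions, so the safe states form an open subset of $X$. Condition \eqref{eq:speed} says precisely that the initial state is safe. On the empty network every $\rho_i$ vanishes, so $(y,I)$ is safe exactly when $y$ is an $r^*$-chain with $y_1<x^*<y_N$.

\textbf{Step 2:} We claim that, for any $\varepsilon>0$, any safe state $p$ can be steered in finite time to a safe state with $D<\varepsilon$.

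By Lemma \ref{lem:drift} and \eqref{eq:safe}, $p\rightsquigarrow(y,I)$ for an $r^*$-chain $y$ with $y_1<x^*<y_N$. Choose $a$ and $b$ with
\[
y_1\le a<x^*<b\le y_N,\qquad b-a<\varepsilon .
\]
By Lemmas \ref{lem:squeeze} and \ref{lem:trans}, $p\rightsquigarrow(\hat y,I)$, where $\hat y$ is an $r^*$-chain contained in $[a,b]$ with $\hat y_1=a$ and $\hat y_N=b$. The safe states with $D<\varepsilon$ therefore form an open neighbourhood of $(\hat y,I)$, and so $p$ can be steered to one of them.

\textbf{Step 3:} Apply Step 2 successively with $\varepsilon=1,\frac12,\frac13,\dots$ This gives times $t_1\le t_2\le\cdots$ at which the state is safe and $D(t_n)<1/n$. By Proposition \ref{prop:basic}b) we have $t_n\to\infty$, so the pieces form a control on $[0,\infty)$. The interval $[x_m(t_n),x^M(t_n)]$ contains $x^*$ by \eqref{eq:safe}, and contains all later opinions by Proposition \ref{prop:basic}a). Hence $|x_i(t)-x^*|<1/n$ for all $i\in\Lambda$ and $t\ge t_n$.
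\end{proof}

The original theorem, including its explicit bound, is a special case.

\begin{corollary}[{\cite[Theorem 3.1]{ngw24}}]
Let $\phi$ be a smoothed bounded confidence function with radius $R$, let Assumptions \ref{as:u} and \ref{as:init} hold, and let $w(0)$ be any initial network. If
\[
\cS>D(0)\max\Big\{d_1,\ d_2,\ \frac{4(N-1)}{R}\Big\},
\qquad\text{where}\quad
d_2=\max_{i:\,x_i(0)\ne x^*}\frac{k_i(0)-1}{|x_i(0)-x^*|},
\]
then some $u\in L^\infty(\R^+;\{0,u^+,u^-\}^{N\times N})$ brings the population to consensus at $x^*$.
\end{corollary}
\begin{proof}
Both $i=1$ and $i=N$ appear in the maximum defining $d_2$. Thus $d_2'\le d_2$, and \eqref{eq:speed} holds.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} weakens the original hypotheses in three ways. The function $\phi$ need not be constant near $0$, and the term $4(N-1)/R$ is absent. Also, only the two extreme individuals enter $d_2'$, so the threshold does not blow up when an intermediate individual starts close to the target.
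\end{remark}

\begin{remark}
It is noted in \cite{ngw24} that $d_1$ may be dropped when $r^*=2$, and the same is true of \eqref{eq:speed}. Suppose only that $\cS>D(0)\,d_2'$, and apply $u^-$ to every edge. The limit $y$ of Lemma \ref{lem:drift} still has $y_1<x^*<y_N$. Moreover
\[
\frac{d}{dt}(1\mp x_i)\ge-(k_i(0)-1)\,e^{-\cS t}\,(1\mp x_i),
\]
so $y_i=\pm1$ only if $x_i(0)=\pm1$. A gap $|y_{i+1}-y_i|=2$ would thus already be present in $x(0)$, contrary to Assumption \ref{as:init}. Hence $(y,I)$ is safe, the trajectory enters the open set of safe states in finite time, and Steps 2 and 3 apply from there.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a chain of opinions surrounding the target, a lower bound on the speed of edge removal is needed only to make the initial state safe. From then on the controller can use edges so weak that their after-effects are negligible, and exact consensus follows from repeated approximate control.

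Weak edges act slowly, and our proof gives no bound on the time needed to approach the target. It would be interesting to know how this time depends on $\cS$, $s^+$ and $\ell^+$. Condition \eqref{eq:speed} is only claimed to be sufficient. Some dependence on the speed is unavoidable \cite[Proposition 3.1]{ngw24}, but we have not determined the exact set of targets attainable from a given state.

\appendix
\section{Finitely Many Switches}\label{app:finite}

The control in Theorem \ref{thm:main} may switch infinitely often as $t\to\infty$. The statement in \cite{ngw24} allows this, but the control described in its proof is eventually constant. That property can be recovered by replacing Step 3 with the following argument. It tunes a switching time, as in \cite{ngw24}, but uses a shooting argument in the style of Wa\.zewski \cite{waz}, which needs continuity only over finite times.

\begin{proposition}
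Under the hypotheses of Theorem \ref{thm:main}, consensus at $x^*$ can be reached by a control with finitely many switches.
\end{proposition}
\begin{proof}
By Step 2 we may restart the clock at a safe state $p$ with $D<r^*$. By Proposition \ref{prop:basic}a), there is then $\phi_0>0$ such that $\phi(|x_j-x_i|)\ge\phi_0$ at all later times, whatever the control.

For $h\in\{1,N\}$, let $u^{(h)}$ be the constant control equal to $u^+$ on the edges $ih$ with $i\ne h$, and to $u^-$ on all other edges. Apply it from $p$, or from any state reached from $p$. By Lemma \ref{lem:drift}, $x_h$ converges. For $i\ne h$, the difference $g=x_i-x_h$ satisfies
\[
\dot g=-\frac{w_{ih}\,\phi(|g|)}{k_i}\,g+O(e^{-\cS t}),
\qquad\text{with}\quad
\frac{w_{ih}\,\phi(|g|)}{k_i}\ge\frac{\ell^+\phi_0}{2N}\quad\text{for large }t .
\]
Hence $g\to0$, and the population reaches consensus. When the starting state is $p$, Lemma \ref{lem:drift} and \eqref{eq:safe} show that the consensus value is below $x^*$ for $h=1$ and above $x^*$ for $h=N$.

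Starting from $p$, now apply $u^{(1)}$ until time $\theta\ge0$ and $u^{(N)}$ afterwards, and let $c(\theta)$ be the consensus value. Then $c(0)>x^*$. For large $\theta$ all opinions are below $x^*$ at time $\theta$, so $c(\theta)<x^*$.

By Proposition \ref{prop:basic}a), $c(\theta)<x^*$ if and only if $x^M(\theta+\sigma)<x^*$ for some $\sigma\ge0$. For fixed $\sigma$, the state at time $\theta+\sigma$ is continuous in $\theta$, by Proposition \ref{prop:basic}c) applied to $u^{(N)}$. So $\{\theta:c(\theta)<x^*\}$ is open in $[0,\infty)$, and likewise $\{\theta:c(\theta)>x^*\}$ is open. Two disjoint non-empty open sets cannot cover $[0,\infty)$, so $c(\theta)=x^*$ for some $\theta$.
\end{proof}

\end{document}
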